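# To Act or to Find Out? Elections and optimal learning in the presence of a recurring threat

Claude

*Autonomous unpublished manuscript*

**Abstract**

A threat recurs $T$ times, each time under a new incumbent. Full prevention averts the disaster but does not reveal whether a cheaper policy would have sufficed. With probability $q$ the incumbent is competent: she knows the risks and chooses the best policy. Otherwise she is an uninformed office seeker. We assume that the risks have a continuous positive prior density and that $H=\min\{T,1/q\}$ is large. Backward looking voters, who punish disasters, suffer a cumulative loss of order at least $H$. Forward looking voters, who judge competence from the policy chosen, suffer a loss of order $\log^2H$, and we find the exact constant. If $T\le 1/q$, every equilibrium is asymptotically as good as optimal experimentation by a planner. Over longer horizons the ratio of the two losses rises to exactly two. Behind this is a general result. If each policy is chosen with the probability that it is best, the loss is asymptotically no larger than under optimal learning from outcomes alone, however the choices depend on the true risks.

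## 1. Introduction

A society that always takes a precaution cannot tell whether it needs it. If the threat occurs once, this only makes the incumbent hard to judge. If the threat recurs, the society may go on paying for an unnecessary precaution indefinitely. Someone has to try doing without it, and she bears the electoral risk while her successors receive the information.

Suppose, for instance, that a government orders power lines shut down whenever high winds are forecast. No line then starts a fire, and nobody learns whether a narrower shutdown would have done as well. A planner would occasionally try the cheaper policies, at a carefully chosen rate. Can elections reproduce that rate when no participant values the information?

We show that they can, and that it depends on how voters judge incumbents. We build on Fishman and Klunover (2020), who study a single threat and find that backward looking voters obtain better policy than forward looking ones. In our model the threat recurs under a succession of incumbents and the risks persist. A competent incumbent knows the risks and chooses the best policy. An incompetent one knows only the public record and seeks reelection. When the horizon is long and competence is rare, the ranking of the two voters is reversed.

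Backward looking voters create a trap. After a few unlucky outcomes the office seekers all choose full prevention, and the evidence that would correct them never arrives.

Forward looking voters make office seekers pretend to know the answer. An unusual policy suggests competence unless pretenders choose it too often. In equilibrium each policy is therefore chosen with exactly the probability that it is the best one. Our main result is that this produces asymptotically optimal experimentation, including the leading constant, whenever the horizon does not exceed the expected wait for a competent incumbent. For longer horizons we compute the exact asymptotic cost of the pretence, which never exceeds a factor of two. The record is fully public, and there are no transfers and no commitment.

Section 2 sets out the model. Sections 3 and 4 treat the two kinds of voters, and Section 5 contains the main results. Section 6 allows for informed or biased office seekers and for other voters. Section 7 concludes.

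**Related Literature**

Ashworth and Bueno de Mesquita (2014), like Fishman and Klunover (2020), show that less rational voters can be better served. Reputational concerns are known to cause both herding (Scharfstein and Stein, 1990) and contrarian behavior (Levy, 2004). They also distort policy experiments (Majumdar and Mukand, 2004; Willems, 2013), and policy search under elections can stop at a poor outcome (Callander, 2011). We identify conditions under which reputation gets the amount of experimentation right. The indifference argument behind our equilibrium is familiar: competing forecasters spread out in proportion to probabilities in Laster et al. (1999). Our contribution concerns what such behavior implies for learning.

Myopic agents generally experiment too little (Banihashem et al., 2023). The usual remedies are to conceal the record (Kremer et al., 2014; Che and Hörner, 2018; Sellke and Slivkins, 2023) or to pay for experiments (Frazier et al., 2014). Koh and Li (2026) characterize when diverse tastes yield approximately efficient long-run outcomes under transparency. We know of no earlier model in which elections attain the planner's optimal rate of learning.

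Choosing each action with the probability that it is best, independently of the truth, is Thompson (1933) sampling. Its loss at a fixed parameter is asymptotically optimal (Kaufmann et al., 2012), and Sellke and Valiant (2026) compare its number of mistakes with that of any other rule. The optimal $\log^2T$ growth of the prior-averaged loss, with its constant, is due to Lai (1987); see also Atsidakou et al. (2023). These results concern a decision maker who sees only outcomes. They do not cover our game, in which choices depend on the truth and are themselves evidence. Russo and Van Roy (2014) derive bounds of order roughly $\sqrt T$ from the fact that the chosen and the best action have the same conditional distribution. We show that this fact alone delivers Lai's constant.

## 2. The model

A threat arises at dates $t=1,\dots,T$. There are policies $a=0,1,\dots,K$. Policy $0$ is full prevention. It costs $c_0\in(0,1)$, and the probability of disaster under it is $\theta_0=0$. Policy $a\ge1$ costs $c_a\in[0,c_0)$ and leads to disaster with an unknown probability $\theta_a$.

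The vector $\theta=(\theta_1,\dots,\theta_K)$ is drawn once from a continuous, strictly positive density $f$ on $[0,1]^K$. Its coordinates may be correlated. Given $\theta$, each use of a policy produces an independent outcome. The case $K=1$, $c_1=0$ is the choice between acting and not acting.

A disaster costs the voter $1$, so the expected cost of policy $a$ is $\ell_a=c_a+\theta_a$. Let $a^*$ be the almost surely unique best policy, and let $\Delta_a=\ell_a-\ell_{a^*}$. If $A_t$ is the policy chosen at date $t$, the voter's *loss* is

$$R=E\sum_{t=1}^T\Delta_{A_t}.\tag{1}$$

Each occurrence of the threat is handled by a different incumbent. With probability $q\in(0,1)$, independently of $\theta$ and of the past, she is *competent*: she knows $\theta$ and chooses $a^*$. Otherwise she is *incompetent*: she knows only the public history $h_t$ of past policies, outcomes and votes, and maximizes her probability of reelection. A second term concerns other matters, and types are never disclosed. The challenger is competent with probability $q$.

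**Timeline**

The incumbent's type is drawn → she chooses $A_t$ → a disaster occurs or does not → the voter votes.

In an equilibrium the incompetent incumbent responds optimally to the voter's rule at every history that is reached, and beliefs follow Bayes' rule.

Besides repetition and the larger menu of policies, two features differ from Fishman and Klunover (2020). Prevention never reveals what would otherwise have happened, which is their case $y=1$. And their competent type seeks office, whereas ours is principled. We return to these points in Sections 4 and 6.

Let $H=\min\{T,\lfloor1/q\rfloor\}$. All limits hold $K$, $f$ and the costs fixed.

## 3. Backward looking voters

A backward looking voter reelects with a fixed probability $r(a,d)$, where $d=1$ if a disaster occurred and $d=0$ otherwise. We assume only that a disaster is worse for the incumbent than paying for full prevention: $r(a,1)<r(0,0)$ for all $a\ge1$. There is then a $\bar p<1$ such that

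$$\text{an incompetent incumbent never chooses }a\ge1\text{ when }E[\theta_a\mid h_t]>\bar p.\tag{2}$$

For $K=1$ and $c_1=0$, the backward looking voter of Fishman and Klunover also satisfies (2), with $\bar p=c_0$. He approves of inaction if no disaster occurs, and of action if his updated probability of disaster exceeds its cost. Observing action cannot lower that probability, so action wins for sure when $E[\theta_1\mid h_t]>c_0$.

**Proposition 1** *For each $\bar p<1$ there is a $\beta>0$ such that, for all sufficiently large $H$, every equilibrium satisfying (2) has $R\ge\beta H$.*

Proofs are collected in the appendices.

The mechanism is the incomplete learning of Rothschild (1974). With positive probability the first few trials of every cheaper policy end in disaster, even though one of those policies is best. Office seekers then choose full prevention, which produces no evidence against itself.

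This can happen even when $r$ is an increasing affine function of the voter's realized utility. With a single threat that rule cannot be improved on, since each type does the best she can with her information.

## 4. Forward looking voters

Let $q^a$ be the probability that the incumbent is competent, given $h_t$ and her choice of $a$. A forward looking voter reelects her if $q^a>q$ and dismisses her if $q^a<q$. He may randomize if $q^a=q$.

This is the competence comparison of Fishman and Klunover, without the backward looking test that they add to it. It uses all of the voter's information if the outcome is realized only after the election. Section 6 shows that for $K=1$ the equilibrium policies are the same if he also uses the outcome.

Let $p_t(a)=P(a^*=a\mid h_t)$.

**Proposition 2** *With a forward looking voter an equilibrium exists. In every equilibrium the incompetent incumbent chooses $a$ with probability $p_t(a)$, and hence*

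$$P(A_t=a\mid h_t)=P(a^*=a\mid h_t)\quad\text{for all }a\text{ and }t.\tag{3}$$

A policy chosen less often than (3) requires would signal competence and guarantee reelection. One chosen more often would guarantee defeat.

Equilibrium policies are therefore unique in distribution, and we denote their loss by $R_{fl}(T,q)$. They remain an equilibrium if the competent type also cares only about office, although pooling equilibria then exist as well.

## 5. Voter Welfare

Our benchmark is a planner who dictates the choices of incompetent incumbents and also observes types. She learns $a^*$ as soon as a competent incumbent appears. Let $V(T,q)$ be her minimal loss. No voting rule can do better. We write $V(T,0)$ for the minimal loss when only outcomes are available.

The difficulty of learning is summarized by one constant. For $a\ge1$, let $\bar\theta_a=\min_{b\ne a}\ell_b-c_a$ be the risk at which $a$ ties with its best rival, and let

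$$\kappa=\sum_{a=1}^K\int_{\{\bar\theta_a>0\}}\bar\theta_a(1-\bar\theta_a)\,f(\bar\theta_a,\theta_{-a})\,d\theta_{-a}>0.$$

When the choice is to act or not to act, $\kappa=c_0(1-c_0)f(c_0)$.

The first result uses nothing about the game except (3).

**Proposition 3** *Consider any process of policy choices that satisfies (3). The choices, and any further public signals included in $h_t$, may depend arbitrarily on $\theta$, on the past and on extraneous randomness, but not on outcomes that have yet to be realized. Then, uniformly over all such processes as $T\to\infty$,*

$$R\le\Big(\frac\kappa2+o(1)\Big)\log^2T.$$

Condition (3) restricts only how often each policy is chosen. It allows a cheap policy to be chosen precisely when it is most dangerous. But choices that depend on $\theta$ also reveal something about $\theta$, and the proof shows that this offsets the harm they do.

**Proposition 4** *Let $\nu$ be the point of $[1,2]$ nearest to $\log T/\log(1/q)$. As $H\to\infty$,*

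$$V(T,q)=\Big(\frac\kappa2+o(1)\Big)\log^2H\qquad\text{and}\qquad\frac{R_{fl}(T,q)}{V(T,q)}=2-(2-\nu)^2+o(1).$$

*In particular, the ratio tends to $1$ if $T\le1/q$ and to $2$ if $T\ge1/q^2$. The first formula also holds for $q=0$, with $H=T$.*

The leading terms of the losses are as follows.

| | $T\le 1/q$ | $T\ge 1/q^2$ |
|---|---|---|
| Planner | $\frac\kappa2\log^2T$ | $\frac\kappa2\log^2(1/q)$ |
| Forward looking voter | $\frac\kappa2\log^2T$ | $\kappa\log^2(1/q)$ |
| Backward looking voter | at least $\beta T$ | at least $\beta/q$ |

If $qT\to0$, then with probability tending to one no competent incumbent ever takes office. The mere possibility of competence is enough to make office seekers experiment as efficiently as the planner.

Over longer horizons pretence has a cost. The planner recognizes the first competent incumbent, who arrives after about $1/q$ dates. In equilibrium that incumbent is hidden among her imitators, so experiments continue for longer.

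## 6. Voters and politicians with different preferences

Now call an incumbent who is not of the principled competent type an *office seeker*. She may have arbitrary private information about $\theta$, including full knowledge of it. The voter still wants the principled competent type, and $q^a$ is still the probability of that type.

**Proposition 5** *In each of the following cases every equilibrium satisfies (3). Hence $R\le(\kappa/2+o(1))\log^2T$, uniformly in $q$ and in the office seekers' information.*

(i) *The voter is forward looking with probability $\lambda$ and otherwise follows an arbitrary rule. An office seeker maximizes her probability of reelection plus a private policy payoff in $[0,B]$, where $B<2\lambda-1$. Further evidence about $\theta$ may become public between dates.*

(ii) *$K=1$, office seekers care only about reelection, and the voter compares with $q$ his posterior given both the policy and its outcome.*

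In case (i), purely office-motivated politicians are disciplined as soon as the voter is more likely than not to be forward looking. That case also allows the counterfactual to be revealed with probability $1-y$. With more information available a planner might do better still. The guarantee is that the equilibrium does asymptotically no worse than optimal learning from outcomes alone.

## 7. Conclusion

When prevention hides the evidence of its own necessity, voting rules determine what a society finds out. Judging incumbents by results can be ideal for one threat and yet stop learning when the threat recurs. Judging them by apparent competence sustains learning at the planner's rate, up to a factor between one and two. These comparisons are asymptotic, for long horizons and rare competence. They also rest on a principled competent type and on each incumbent facing the threat once.

## Appendix 1: Proofs

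Write $L=\log T$ and $v_a=\theta_a(1-\theta_a)$. Constants $C$ do not depend on $T$, on $q$ or on the process of choices. We draw all outcomes in advance, so that the $n$th use of policy $a$ reveals the $n$th entry of a list of independent Bernoulli($\theta_a$) variables.

The Bernoulli relative entropy is
$$\mathrm{kl}(x,x')=\int_x^{x'}\frac{s-x}{s(1-s)}\,ds\ \ge\ 2(x-x')^2.$$
Besides the inequalities of Hoeffding and Pinsker, we use two standard facts. By the Chernoff bound, the mean $\hat x$ of $m$ entries satisfies $P(m\,\mathrm{kl}(\hat x,\theta_a)>s\mid\theta)\le2e^{-s}$. By Ville's inequality, a nonnegative supermartingale ever exceeds $c$ times its current value with probability at most $1/c$.

Since $f$ is bounded,

$$P(|\ell_a-\ell_b|\le x)\le Cx\qquad(a\ne b).\tag{4}$$

Let $J(\Delta)=\min\{T\Delta^2,\Delta/q\}$, with $\Delta/0=\infty$. Direct integration gives

$$\Psi(T,q):=2\int_0^1\log^+J(\Delta)\,\frac{d\Delta}{\Delta}=\begin{cases}\frac12L^2,&T\le1/q,\\[2pt] \frac12\big(2-(2-\nu)^2\big)\log^2(1/q),&T\ge1/q.\end{cases}\tag{5}$$

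The measure $\sum_aE[v_a;\Delta_a\in dx]$ on $x>0$ has a bounded density that tends to $\kappa$ as $x\to0$. Therefore

$$\sum_aE\Big[\frac{2v_a\log^+J(\Delta_a)}{\Delta_a};\ \Delta_a>0\Big]=\kappa\Psi(T,q)+o(L^2),\tag{6}$$

since gaps above $1/L$ contribute only $O(L\log L)$ to either side.

Finally, suppose that uninformed incompetent incumbents use mixed strategies $\sigma_t$. Let $N_a$ and $D_a$ count the uses of $a$, and the resulting disasters, before date $t$. The posterior density is then proportional to

$$f(\theta)\,\Lambda_t(a^*(\theta))\prod_{a\ge1}\theta_a^{D_a}(1-\theta_a)^{N_a-D_a},\qquad\Lambda_t(b)=\prod_{s<t}\big(q1\{A_s=b\}+(1-q)\sigma_s(A_s)\big).\tag{7}$$

**Proof of Proposition 1:** Let $H\ge2$. Condition on the first $H$ incumbents being incompetent, which has probability $(1-q)^H\ge1/4$. Condition also on $\theta$ and on the lists of outcomes.

For each $b$, the ratio $\Lambda_t(b)/\prod_{s<t}\sigma_s(A_s)$, $t\le H$, is then a supermartingale that starts at $1$ and never falls below $1/4$. By Ville's inequality, with probability at least $1/2$ all these ratios stay at or below $2(K+1)$.

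On that event the posterior (7) is within constant factors of a product of Beta densities. If $a$ has been used $n$ times, always ending in disaster, it follows that $E[1-\theta_a\mid h_t]\le C/(n+2)$. Fix $n_0$ with $C/(n_0+2)<1-\bar p$.

For small $\varepsilon>0$, consider the event that $\Delta_0\ge\varepsilon$ and that the first $n_0$ entries for every $a\ge1$ are disasters. Its probability is positive and does not depend on $T$ or $q$. When all these events occur, (2) implies that each $a\ge1$ is used at most $n_0$ times by date $H$. The realized loss is then at least $\varepsilon(H-Kn_0)$. QED

**Proof of Proposition 2:** Let $\pi(a)=P(A_t=a\mid h_t)$. Then $\pi(a)\ge qp_t(a)$, and $q^a=qp_t(a)/\pi(a)$ whenever $\pi(a)>0$.

If $\pi\ne p_t$, there are policies $a$ and $b$ with $0<\pi(a)<p_t(a)$ and $\pi(b)>p_t(b)$. Then $q^a>q>q^b$, so the incompetent incumbent never chooses $b$. This gives $\pi(b)=qp_t(b)\le p_t(b)$, a contradiction. Hence $\pi=p_t$, and so $\sigma_t=p_t$.

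Conversely, let $\sigma_t=p_t$. By (7) and induction every $p_t(a)$ is positive, so $q^a=q$ for all $a$. Reelection with probability $1/2$ after every policy completes an equilibrium. QED

**Proof of Proposition 3:** This is part (a) of the following lemma. Part (b) is needed for Proposition 4.

***Lemma 1*** *(a) Under the assumptions of Proposition 3, $R\le\kappa\Psi(T,0)+o(L^2)$. (b) If $Tq^2\le L^2$, then $R_{fl}(T,q)\le\kappa\Psi(T,q)+o(L^2)$.*

Proof of Lemma 1: We prove both parts together. In part (a), read $J(\Delta)=T\Delta^2$.

*Step 1: two expressions for the loss.* Call date $t$ a *mistake* if $A_t\ne a^*$. Subtracting $P(A_t=a=a^*\mid h_t)$ from both sides of (3) gives
$$P(A_t=a\ne a^*\mid h_t)=P(a^*=a\ne A_t\mid h_t).$$

At each mistake with $A_t=a$, use fresh randomness to draw an auxiliary vector $\theta'$ from the distribution of $\theta$ given $h_t$ and the event $\{a^*=a\ne A_t\}$. Thus $\theta'$ is a vector of risks under which $a$ would have been right. For every bounded function $F$,

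$$E\sum_{\text{mistakes}}F(h_t,A_t,\theta')=E\sum_{\text{mistakes}}F(h_t,a^*,\theta).\tag{8}$$

At such a mistake write $\Delta=\Delta_a$ and $z=\theta_a-\theta'_a$. Taking $F(h,a,\theta)=c_a+\theta_a$ in (8) shows that $R=E\sum z$. Since also $R=E\sum\Delta$,

$$R=E\sum_{\text{mistakes}}(2z-\Delta),\qquad\text{where}\quad2z-\Delta\le\min\{2|z|,\ z^2/\Delta\}.\tag{9}$$

We will discard some mistakes, for which $E\sum|z|=o(L^2)$, and bound $\sum z^2$ over the rest.

*Step 2: reduction to near ties.* Let $n_t(a)$ be one plus the number of uses of $a$ before date $t$. Let $I_t$ be the box of risk vectors in which each coordinate $a\ge1$ is within $2\sqrt{L/n_t(a)}$ of its sample mean. Coordinates of unused policies are unrestricted. By Hoeffding's inequality and a union bound, $P(\theta\notin I_t)\le2KT^{-3}$.

Discard the mistakes at which $\theta\notin I_t$, or $\theta'\notin I_t$, or $P(\theta\notin I_t\mid h_t)>1/T$. By (8) and Markov's inequality their expected number is $o(1)$.

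Call $n=n_t(A_t)$ the *index* of a mistake. Each pair of a policy and an index occurs at most once. Define the *weight* of a set of mistakes as $E\sum n^{-1/2}$. The remaining mistakes have $|z|\le4\sqrt{L/n}$, so we may discard any set of weight $o(L^{3/2})$.

Let $W$ be the weight of all mistakes, and write $a=A_t$ and $b=a^*$. By (8), $E\sum_{\text{mistakes}}n_t(b)^{-1/2}=W$. Hence, for $\omega\ge1$, the mistakes with $n_t(b)\le n/\omega$ have weight at most $W/\sqrt\omega$.

At any other remaining mistake, $\ell_a-\ell_b$ is positive at $\theta$ and negative at $\theta'$. It varies by at most $8\sqrt{\omega L/n}$ over $I_t$, so

$$|\ell_a-\ell_b|\le8\sqrt{\omega L/n}\quad\text{throughout }I_t.\tag{10}$$

By (4), such mistakes with index $n$ have weight at most $C\sqrt{\omega L}/n$. Taking $\omega=4$ and summing over $n\le T$ gives $W\le W/2+CL^{3/2}$. Thus $W\le CL^{3/2}$.

Now take $\omega=L$ and discard, in turn:

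- the mistakes with $n_t(b)\le n/L$, which have weight $O(L)$;
- those with $n\le L^{10}$, which have weight $O(L\log L)$ by the bound following (10);
- those with $\Delta<n^{-1/2}$, which have weight $O(L)$ by (4).

We also discard the mistakes with $a=0$, since they have $z=0$. Every remaining mistake satisfies

$$n>L^{10},\qquad T^{-1/2}\le n^{-1/2}\le\Delta\le8Ln^{-1/2}.\tag{11}$$

*Step 3: conditioning on a near tie.* Divide the remaining mistakes into $O(L)$ cells, according to the policy $a$ and the power of two $\delta\le 1$ such that $\delta/2<\Delta\le\delta$. Fix a cell that is nonempty with positive probability, and define
$$G=\{\theta:|\ell_a-\ell_b|\le8L\delta\text{ for some }b\ne a\},\qquad Q=P(\,\cdot\mid G),\qquad e_t=Q(a^*=a\mid h_t).$$
Then $P(G)\le CL\delta$, and $e_t$ is a $Q$-martingale.

Call a date *close* if $P(G\mid h_t)\ge1-1/T$. At a mistake in the cell, (10) and (11) give $I_t\subset G$. So the date is close, both $\theta$ and $\theta'$ lie in $G$, and

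$$\delta^{-2}\le n\le256L^2\delta^{-2}.\tag{12}$$

Call a subset of the cell *small* if its expected size is at most $CP(G)\delta^{-2}L^{-2}$. A small set has weight $O(1/L)$, so we may discard a bounded number of them from every cell.

At a close date, probabilities conditional on $h_t$ under $P$ and under $Q$ differ by at most $1/T$. By (3), it follows that $e_t\le Q(A_t=a\mid h_t)+2/T$. For each $n$ we therefore have

$$E_Q\sum_te_t\,1\{t\text{ close},\ n_t(a)=n\}\le3.\tag{13}$$

By (8), the expected number of mistakes in the cell at which $(h_t,\theta')$ lies in a given set $S$ is at most

$$P(G)\sum_tQ\big(t\text{ close},\ a^*=a,\ (h_t,\theta)\in S\big).\tag{14}$$

Set $u=L^6$ and $x=1/(uJ(\delta))$. In both parts of the lemma, $1/(uT)\le x\le L^{-5}$. We discard three small sets.

*(A) Mistakes with $e_t<x$.* By (14), it suffices to show that
$$\Sigma:=E_Q\sum_te_t\,1\{t\text{ close},\ e_t<x\}\le C\delta^{-2}L^{-2}.$$
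If $J(\delta)=T\delta^2$, then $\Sigma\le Tx=\delta^{-2}/u$.

Otherwise we are in part (b) and $x=q/(u\delta)$. Dates with $e_t<2/T$ contribute at most $2$ to $\Sigma$. At the other dates counted in $\Sigma$,
$$\pi:=Q(A_t=a\mid h_t)=qe_t+(1-q)p_t(a)\in[e_t/2,\ 3e_t/2].$$
Observing $A_t=a$ raises the $Q$-probability of $a^*=a$ by $qe_t(1-e_t)/\pi$, which lies in $[q/3,2q]$.

Let $x'=x+2q$ and $\varphi(e)=(\max\{x'-e,0\})^2$. This function is convex, so $\varphi(e_t)$ is a $Q$-submartingale with values in $[0,x'^2]$. At the dates just described, the upward jump stays in the region where $\varphi$ is quadratic. Observing whether $A_t=a$ therefore raises the expectation of $\varphi$ by at least $\pi q^2/9\ge e_tq^2/18$. Hence
$$\Sigma\le2+18x'^2/q^2\le C(1+\delta^{-2}u^{-2}).$$
This suffices, because $\delta^{-2}\ge L^8/256$ by (11) and (12).

*(B) Mistakes on paths along which $e_t$ rebounds.* Let $\mu_t=\max\{x,\min_{s\le t}e_s\}$. Discard all mistakes in the cell if $e_t>u\mu_t$ for some $t$.

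In that event, for some integer $0\le j\le\log_2(1/x)$, the martingale falls to $2^{-j}$ or below and later exceeds $u2^{-j-1}$. By Ville's inequality the event has $Q$-probability at most $CL/u$. By (12), the discarded set is small.

*(C) Mistakes at which $\theta$ or $\theta'$ fits recent outcomes badly.* Let $k=\lceil\log L\rceil$. For an index $n>L^{10}$ satisfying (12), let $m=\lfloor n/k\rfloor$, and let $\hat x$ be the mean of entries $n-m,\dots,n-1$ for policy $a$. Let $\tau$ be the first date with $n_\tau(a)=n-m$, so that none of these entries has yet been used at $\tau$. Define
$$M(\theta)=\min\{T^2,\ e^{m\,\mathrm{kl}(\hat x,\theta_a)}\},\qquad Z_t=E_Q[1\{a^*=a\}M(\theta)\mid h_t].$$
The Chernoff bound gives $E[M(\theta)\mid\theta,h_\tau]\le1+4L$. So the nonnegative $Q$-martingale $Z_t$ satisfies $Z_\tau\le5Le_\tau$.

Discard the mistake with index $n$, made at date $t$, in three cases:

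- $M(\theta)>u$. This has $Q$-probability at most $2/u$.
- $Z_t>ue_\tau$. By Ville's inequality this has $Q$-probability at most $5L/u$.
- $Z_t\le ue_\tau$ and $M(\theta')>u^2e_\tau/e_t$. When $Z_t\le ue_\tau$, Markov's inequality gives $Q(a^*=a,\ M(\theta)>u^2e_\tau/e_t\mid h_t)\le e_t/u$. By (13) and (14), the expected number of these mistakes is at most $3P(G)/u$.

Summing over the indices in (12) shows that the discarded set is small.

*Step 4: the remaining mistakes.* Each of them has $e_t\ge\mu_t$ and $e_\tau\le u\mu_\tau$. Hence $M(\theta')\le u^3\mu_\tau/\mu_t\le u^4T<T^2$, and the cap in $M$ does not bind. Thus
$$m\,\mathrm{kl}(\hat x,\theta'_a)\le\log(\mu_\tau/\mu_t)+3\log u,\qquad m\,\mathrm{kl}(\hat x,\theta_a)\le\log u.$$

Both right-hand sides are at most $2L$, and $m\ge L^9$. So $\hat x$, $\theta_a$ and $\theta'_a$ lie within $2L^{-4}$ of each other, and $s(1-s)\le v_a+1/L$ between them. Now use the integral formula for kl and the inequality
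$$z^2\le(1+1/k)(\hat x-\theta_a')^2+(1+k)(\hat x-\theta_a)^2.$$
They give

$$z^2\le\frac{2(v_a+1/L)}{m}\Big[\Big(1+\frac1k\Big)\log\frac{\mu_\tau}{\mu_t}+Ck\log L\Big].\tag{15}$$

Fix a path and a policy $a$. All remaining mistakes with this policy lie in the same cell, because $\theta$ is fixed. Let $\zeta_i$ be the value of $-\log\mu_t$ at the $i$th use of $a$. This sequence is nondecreasing and lies in $[0,\log(1/x)]$. Moreover, $\log(\mu_\tau/\mu_t)\le\zeta_n-\zeta_{n-m-1}$.

The increment $\zeta_i-\zeta_{i-1}$ enters this bound only when $i\le n\le ik/(k-1)$. There are at most $i/(k-1)+1$ such indices, each has $m\ge i/k-1$, and $i\ge L^{10}/2$. The coefficients $1/m$ on any one increment therefore sum to at most $1+o(1)$. Also, $\sum1/m\le Ck\log L$ over the range (12).

Since $\log(1/x)\le\log^+J(\Delta_a)+O(\log L)$, summing (15) yields
$$\sum z^2\le2v_a\log^+J(\Delta_a)+o(L),$$
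uniformly over paths. Divide by $\Delta_a$, take expectations and sum over $a$. By (4), $E[1/\Delta_a;\ \Delta_a\ge T^{-1/2}]=O(L)$, so the error term contributes $o(L^2)$. The lemma follows from (6) and (9). QED

**Proof of Proposition 4:** We use two lower bounds, which are proved in Appendix 2.

***Lemma 2*** *$V(T,0)\ge(\kappa/2-o(1))L^2$.*

***Lemma 3*** *If $q\le1/2$, then $R_{fl}(T,q)\ge\kappa\Psi(T,q)-o(L^2)$.*

A planner can satisfy (3) by randomizing. Proposition 3 and Lemma 2 therefore give $V(T,0)=(\kappa/2+o(1))L^2$.

Now let $q>0$ and $T'=\lfloor H/\log H\rfloor$. Conditioning on the first $T'$ incumbents being incompetent gives $V(T,q)\ge(1-q)^{T'}V(T',0)$, and $(1-q)^{T'}\to1$.

For the upper bound let $T''=\min\{T,\lceil q^{-1}\log(1/q)\rceil\}$. The planner can follow the optimal rule for $T''$ dates and switch to $a^*$ once it is revealed. If $T''<T$, the probability that no competent incumbent has appeared by date $T''$ is at most $q$. The further expected loss is then at most $2/q$. So $V(T,q)\le V(T'',0)+2$. Both $\log T'$ and $\log T''$ are asymptotic to $\log H$, which proves the first formula.

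Let $T_1=\lceil4q^{-2}\log(1/q)\rceil$. If $T\le T_1$ and $H$ is large, then $Tq^2\le L^2$ and $L\le3\log H$. Lemmas 1(b) and 3 give

$$R_{fl}(T,q)=\kappa\Psi(T,q)+o(\log^2H).\tag{16}$$

It remains to bound the loss after date $T_1$. Given $h_t$, the distributions of the date-$t$ observations under $a^*=a$ and under $a^*=b\neq a$ are at least $q$ apart in total variation. Their Hellinger affinity is thus at most $\sqrt{1-q^2}$, and Bayes' rule gives
$$E\big[\sqrt{p_{t+1}(a)p_{t+1}(b)}\mid h_t\big]\le\sqrt{1-q^2}\,\sqrt{p_t(a)p_t(b)}.$$

The probability of a mistake at date $t$ is at most $E\sum_{a\ne b}p_t(a)p_t(b)$, and hence at most $C(1-q^2)^{(t-1)/2}$. The sum of these bounds over $t>T_1$ is $O(1)$. Equilibrium policies do not depend on $T$, and $\Psi$ is constant for $T\ge q^{-2}$. So (16) holds for $T>T_1$ as well, and (5) gives the ratio. QED

**Proof of Proposition 5:** (i) Suppose (3) fails, and take $a$ and $b$ as in the proof of Proposition 2. Whatever an office seeker knows, $a$ gives her at least $\lambda$, while $b$ gives her at most $1-\lambda+B<\lambda$. So no office seeker chooses $b$, which yields the same contradiction.

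(ii) Acting has only one possible outcome, so it leads to the reputation $q^0$. The reputations after the two outcomes of inaction average to $q^1$. Every office seeker assigns positive probability to both outcomes, since $0<\theta_1<1$ almost surely.

If $\pi(0)<p_t(0)$, then $q^0>q>q^1$. Acting wins for sure and some outcome of inaction loses. No office seeker chooses inaction, which contradicts $\pi(1)>p_t(1)$.

If $\pi(0)>p_t(0)$, acting loses for sure and some outcome of inaction wins. No office seeker acts, which contradicts $\pi(0)>p_t(0)$.

In both (i) and (ii), the bound on $R$ now follows from Proposition 3. QED

## Appendix 2: The lower bounds

Fix a small $\eta>0$, on which constants may now depend. Write $E_\theta$ and $P_\theta$ for expectation and probability given $\theta$, and $N$ for the total number of uses of a given policy $a\ge1$.

**Proof of Lemma 2:** This is Lai's (1987) bound, which we prove under our assumptions. Let $\rho(\theta)$ be the loss at $\theta$ of an optimal rule for $q=0$. By Proposition 3 and the positivity of $f$, we have $\int\rho(\theta)\,d\theta\le CL^2$.

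Consider $\theta$ with $\theta_a\in[\eta,1-\eta]$ and $\Delta=\Delta_a\in[LT^{-1/2},1/L]$. Obtain $\theta'$ by lowering $\theta_a$ by $(1+\eta)\Delta$. At $\theta'$, every policy other than $a$ loses at least $\eta\Delta$.

The map $\theta\mapsto\theta'$ is injective, with Jacobian $\eta$ in absolute value. The set on which $\rho(\theta')>L^2/\Delta$ therefore has $\int d\theta/\Delta\le C$. It contributes only $O(L)$ to (6), and we omit it. For all other $\theta$,
$$E_{\theta'}[1-N/T]\le\frac{L^2}{\eta T\Delta^2}.$$

The chain rule and data processing for relative entropy give (see Garivier et al., 2019)
$$E_\theta N\cdot\mathrm{kl}(\theta_a,\theta'_a)\ge\mathrm{kl}\big(E_\theta[1-N/T],\ E_{\theta'}[1-N/T]\big).$$

If $E_\theta N\le\eta T$, the right side is at least $(1-\eta)\log(T\Delta^2)-C\log L$, because $\mathrm{kl}(x,x')\ge x\log(1/x')-\log2$. If $E_\theta N>\eta T$, the left side is at least $2\eta L^2$, which is larger still. Since $\mathrm{kl}(\theta_a,\theta_a')=(1+o(1))(1+\eta)^2\Delta^2/(2v_a)$,
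$$\Delta\,E_\theta N\ge\frac{1-\eta}{(1+\eta)^2}\cdot\frac{2v_a\log(T\Delta^2)-o(L)}{\Delta}.$$
Integrate, sum over $a$, and use (6), letting first $T\to\infty$ and then $\eta\to0$. QED

**Proof of Lemma 3:** Fix $\theta\in[\eta,1-\eta]^K$ with best policy $b$. Suppose that $\Delta=\Delta_a\in(0,1/L]$ and that $J=J(\Delta)\ge T^\eta$. Put $x=L^2/J$ and $T'=\lfloor J/\Delta^2\rfloor\le T$.

With $P_\theta$-probability $1-o(1)$, two things hold at all dates. First, each sample mean based on $n$ outcomes is within $C\sqrt{(\log L)/n}$ of the truth. This follows from Hoeffding's maximal inequality on each of the $O(L)$ dyadic ranges of $n$. Second, $\Lambda_t(j)\le L\Lambda_t(b)$ for every policy $j$, since $\Lambda_t(j)/\Lambda_t(b)$ is a $P_\theta$-martingale.

We claim that on this event

$$p_t(b)\ge L^{-C},\qquad p_t(a)\ge L^{-C}\,\frac{\Lambda_t(a)}{\Lambda_t(b)}\exp\Big(-(1+\eta)\frac{N_a\Delta^2}{2v_a}\Big),\tag{17}$$

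where $N_j$ counts the uses of $j$ before date $t$. Up to a common factor, the outcome likelihood in (7) at a point $\tilde\theta$ is $\prod_j\exp(-N_j\,\mathrm{kl}(D_j/N_j,\tilde\theta_j))$. Its integral over the cube is at most $C\prod_j(N_j+1)^{-1/2}$.

For $i\in\{a,b\}$, consider the box with sides $\eta/(4\sqrt{N_j+1})$ that extends downward from $\theta_i-\Delta_i$ in coordinate $i$, if $i\ge1$, and upward from $\theta_j$ in every other coordinate. Policy $i$ is best on this box.

On the box, every term $N_j\,\mathrm{kl}(D_j/N_j,\tilde\theta_j)$ is at most $C\log L$, except when $j=i=a$. This uses $\mathrm{kl}(s,s')\le(s-s')^2/(s'(1-s'))$. The exceptional term is at most $(1+\eta)N_a\Delta^2/(2v_a)+C\log L$. For $N_a\le L$ this follows from the same inequality. For $N_a>L$ it follows from the integral formula for kl, since both arguments are then $\theta_a+o(1)$. Integrating (7) over the two boxes proves (17).

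Let $\tau$ be the first date at which $\min\{p_t(a),p_t(b)\}<x$, capped at $T'+1$. The quantity $\Lambda_\tau(a)/\Lambda_\tau(b)$ is a likelihood ratio relative to $P_\theta$. Under the alternative, outcomes still follow $\theta$ but competent incumbents choose $a$.

Before $\tau$, the two distributions of $A_t$ have chi-square divergence, and hence relative entropy, at most $4q^2/x$. The total relative entropy is thus at most $4q^2T'/x\le4/L^2$. By Pinsker's inequality, $\Lambda_\tau(a)/\Lambda_\tau(b)\ge1/2$ with probability $1-o(1)$.

Suppose that these events occur and that $\tau\le T'$. Since $x\le L^2T^{-\eta}$, the first part of (17) rules out $p_\tau(b)<x$ for large $T$. So $p_\tau(a)<x$, and the second part gives
$$N\ge\frac{2v_a(\log J-C\log L)}{(1+\eta)\Delta^2}.$$

On the other hand, $a$ is chosen with probability at least $x/2$ at each date before $\tau$. Therefore $E_\theta N\ge L^2P_\theta(\tau>T')/(4\Delta^2)$. It follows that either $E_\theta N\ge L/\Delta^2$ or $P_\theta(\tau>T')\le4/L$. In both cases, uniformly over the $\theta$ considered,
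$$\Delta\,E_\theta N\ge\frac{1-o(1)}{1+\eta}\cdot\frac{2v_a\log J}{\Delta}.$$

Integrate and sum over $a$. The omitted values of $\theta$ contribute at most $(\varepsilon(\eta)+o(1))L^2$ to (6), where $\varepsilon(\eta)\to0$ as $\eta\to0$. Letting $\eta\to0$ completes the proof. QED
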